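\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\sS}{\mathcal{S}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\rhot}{\tilde{\rho}}
\newcommand{\hti}{\tilde{h}}
\newcommand{\Qt}{\tilde{Q}}
\newcommand{\Qu}{\overline{Q}}
\newcommand{\Ql}{\underline{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\aud}{\mathrm{aud}}

\title{Weighted Variational Regret Bounds for Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

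\begin{document}
\maketitle

\begin{abstract}
We study undiscounted reinforcement learning in communicating Markov decision processes whose rewards and transition probabilities drift. Existing variational regret bounds charge every change as if all $SA$ state-action pairs had to be learned again. We introduce a \emph{weighted variation} $C$, which lies between the ordinary variation $V$ and $SAV$ and is close to $V$ when the drift is concentrated on few pairs. Given a bound $D$ on the diameter, our algorithm has regret $\tO((DC)^{1/3}T^{2/3})$ after $T$ steps, plus a term that grows like $\sqrt{(1+V)T}$. It is told neither how much the process changes nor where. The leading term has no explicit dependence on $S$ or $A$, and it is optimal up to logarithmic factors.
\end{abstract}

\section{INTRODUCTION}
The usual model of the environment in reinforcement learning is a Markov decision process (MDP) with fixed rewards and transition probabilities \citep{puterman}. When these parameters drift, old observations lose their value and have to be replaced. \citet{oga} bounded the resulting regret in terms of the total variation of the MDP, using an algorithm that discards all its data from time to time.

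Drift is often uneven, however. Think of routing a vehicle through a road network in which conditions on a few roads change constantly, while the others hardly change at all. Exploring the whole network again after each change is wasteful. On the other hand, the learner may not know which roads are the unstable ones, and a change on one road can alter the value of every location. We show that the learner can find out where the drift matters at a cost of lower order.

\subsection{MAIN CONTRIBUTION}
Consider $S$ states, $A$ actions, diameter at most $D$, and variations $V^r_T$ and $V^p_T$ of the rewards and transition probabilities. The main theorem of \citet{oga} bounds the regret by $\tO(DS\sqrt A\,(V^r_T+V^p_T)^{1/3}T^{2/3})$ when the variation is known. The best later bound we know of is due to \citet{weiluo}. Its leading term is $\tO(DS^{2/3}A^{1/3}(V^r_T+V^p_T)^{1/3}T^{2/3})$, and it needs no knowledge of the variation if $D$ is known. With the same information we obtain
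\[
 \tO\Big((DC)^{1/3}\,T^{2/3}+(DSA)^{10}\sqrt{(1+V)T}\Big).
\]
Here $V\le V^r_T+DV^p_T$, and $C$ is the weighted variation of Section~\ref{sec:var}.

Since $C\le SAV$, the leading term is never larger than $(D^2SA(V^r_T+V^p_T))^{1/3}T^{2/3}$, which is the worst-case lower bound of \citet{mao}. It falls below that rate when the drift is uneven. For instance, if only $k_0$ unknown pairs change, then $SA$ is replaced by $k_0$. We give a matching lower bound for every set of changing pairs.

The polynomial in the second term is large, so this bound is an improvement for long horizons only. With some prior knowledge of the drift it becomes small (Section~\ref{sec:disc}).

\subsection{RELATED WORK}
\citet{jaksch} introduce UCRL2 and restart it to cope with a known number of abrupt changes. Variational bounds for bandits are due to \citet{besbes}, and \citet{oga} carry them over to MDPs. \citet{cheung} point out that estimates from a drifting MDP may have a very large diameter, and obtain regret of order $T^{3/4}$ by widening the confidence sets.

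\citet{ago} and \citet{chen} adapt to an unknown amount of change in bandit problems by starting tests of many lengths at random times. \citet{weiluo} turn this into a general reduction that compares observed rewards with optimistic values. We use their random scheduling, and we call their MDP algorithm as a subroutine. When these methods detect a change, they restart completely.

\citet{besson} restart single arms in piecewise stationary bandits and give gap-dependent bounds in terms of the number of changes of each arm. \citet{nourani} restart groups of arms. \citet{chenluo} treat the drift of costs and of transitions separately in stochastic shortest path problems. We are not aware of a bound for undiscounted MDPs that adapts to the distribution of the drift over the state-action pairs.

Several of our tools are borrowed. Splitting the estimation error into a fixed direction and a remainder of small variance goes back to \citet{azar}; see \citet{mvp} and, for average reward, \citet{zamir}. The link between $\chi^2$-balls and variance bonuses is from \citet{namkoong}. A minimum of upper confidence bounds over several windows is used by \citet{seznec}. The new parts are the test that attributes a lack of optimism to a single pair and the rule that turns its alarms into window lengths.

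\section{SETTING}
Let $\sS$ and $\sA$ be the sets of states and actions. We write $x=(s,a)$ for a state-action \emph{pair} and $K:=SA$ for the number of pairs. At step $t$ the learner is in state $s_t$ and chooses an action $a_t$. With $x_t:=(s_t,a_t)$, it receives a reward $r_t\in[0,1]$ of mean $\bar r_t(x_t)$ and moves to a state drawn from $p_t(x_t):=p_t(\cdot|x_t)$.

The MDPs $M_t=(\bar r_t,p_t)$, $t=1,\dots,T$, are fixed in advance. Each has diameter at most $D$, that is, in $M_t$ any state can be reached from any other in at most $D$ steps in expectation. The learner knows $T$ and the integer $D\ge1$. As in \citet{oga}, the regret is
\[
 R_T:=v^*_T(s_1)-\sum_{t=1}^Tr_t,
\]
where $v^*_T(s_1)$ is the largest expected $T$-step reward of any time-dependent policy. We put $M_t:=M_1$ for $t<1$ and $M_t:=M_T$ for $t>T$.

\subsection{DEFINITION OF WEIGHTED VARIATION}\label{sec:var}
The change of pair $x$ at step $t$ and the total variation are
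\[
 \Delta_t(x):=|\bar r_{t+1}(x)-\bar r_t(x)|+D\,\|p_{t+1}(x)-p_t(x)\|_1,\qquad V:=\sum_{t}\max_x\Delta_t(x).
\]
Thus $V\le V^r_T+DV^p_T$ for $V^r_T:=\sum_t\max_x|\bar r_{t+1}(x)-\bar r_t(x)|$ and $V^p_T:=\sum_t\max_x\|p_{t+1}(x)-p_t(x)\|_1$. A \emph{weighting} $w$ is a strictly positive probability distribution on the pairs. We define
\[
 C(w):=\sum_t\max_x\frac{\Delta_t(x)}{w(x)},\qquad C:=\inf_wC(w).
\]

\begin{theorem}\label{thm:C}
We have $V\le C\le SAV$ and $C\le\big(\sum_x\sqrt{\sum_t\Delta_t(x)}\big)^2$. If only $k_0$ pairs ever change, then $C\le k_0V$. If the pairs can be listed as $y_1,\dots,y_K$ with $\Delta_t(y_i)\le\Delta_t(y_1)/i$ for all $t$ and $i$, then $C\le(1+\ln K)V$.
\end{theorem}
\begin{proof}
The lower bound holds because $w\le1$. For the four upper bounds take $w$ uniform, proportional to $\sqrt{\sum_t\Delta_t(x)}$, uniform on the changing pairs, and proportional to $1/i$, respectively. Zero weights are reached by a limit.
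\end{proof}
The last case shows that $C$ can be close to $V$ even when every pair changes at every step.

\section{ALGORITHM}
Our algorithm, Audited UCRL (Algorithm~\ref{alg}), is optimistic and discards the data of each pair on a separate schedule. For a confidence parameter $\delta\in(0,1)$ and a sufficiently large absolute constant $c_0$, let
\[
 \lambda:=\ln(3DKT/\delta),\qquad \iota:=\lceil(c_0\lambda)^{c_0}\rceil,\qquad N:=\iota DK,\qquad \Lambda:=N^5.
\]
The numbers $1,2,4,\dots$ are called \emph{dyadic}.

A \emph{batch} of $x$ in a time interval $I$ is the nonempty set of all visits to $x$ during some subinterval of $I$. Consider a batch $B$ of $n$ visits with empirical reward $\hat r$ and empirical transition distribution $\hat p$. Let $\mathcal P_B$ be the set of distributions $p$ on the support of $\hat p$ with $\sum_s(p(s)-\hat p(s))^2/\hat p(s)\le\iota/n$. For $h:\sS\to\mathbb R$ write $ph:=\sum_sp(s)h(s)$, and set
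\begin{align*}
 \Qu_B(h)&:=\hat r+\max_{p\in\mathcal P_B}ph+\sqrt{\iota/n}+\Lambda DS\iota/n,\\
 \Ql_B(h)&:=\hat r+\min_{p\in\mathcal P_B}ph-\sqrt{\iota/n}-\Lambda DS\iota/n,\\
 \Qt(x,I,h)&:=\min\Big\{1+\max_sh(s),\ \min_{B\text{ batch of }x\text{ in }I}\Qu_B(h)\Big\}.
\end{align*}
Let $\tau(x)$ be the time at which $x$ was last reset. An episode that starts at step $t_0$ uses a \emph{plan}, that is, a solution $(\rhot,\hti)\in[0,1]\times[0,2D]^{\sS}$ of
\begin{equation}\label{eq:plan}
 \rhot+\hti(s)=\max_a\Qt\big((s,a),[\tau(s,a),t_0),\hti\big)\qquad\text{for all }s.
\end{equation}
If all pairs have just been reset, then $(1,0)$ is a plan.

\begin{algorithm}[t]
\caption{Audited UCRL}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\sS$, $\sA$, $D$, $T$, $\delta$. \textbf{Initialization:} $\tau(x):=1$ for all $x$. Throughout, $t$ is the current step.
\FOR{phase $j=0,1,\dots$}
\STATE Set $\alpha_j:=2^jN$, $\eps_j:=\alpha_jN^5/\sqrt T$, $W_j:=\lceil D/\eps_j^2\rceil$, and alarm counts $m(x):=0$.
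\WHILE{$\sum_xm(x)<\alpha_j$}
\STATE Set $\hat w(x):=1/K+m(x)/\alpha_j$. Let $k(x)$ be the least dyadic number $\ge1/\hat w(x)$, and $X_k:=\{x:k(x)=k\}$.
\STATE\label{l:reset} Reset every pair $x$ with $t-\tau(x)\ge k(x)W_j$, that is, set $\tau(x):=t$.
\IF{$t=1$, or a pair was just reset, or an audit just ended, or the excesses of the episode sum to at least $D$}
\STATE Start a new episode with $t_0:=t$ and choose a plan. If there is none, reset all pairs (a \emph{full reset}) and use $(1,0)$.
\ENDIF
\STATE\label{l:draw} Draw at most one dyadic tuple $(k,q,\ell,n)$ with $k,q\le2K$ and $4N^2\sqrt\ell\le n\le\ell\le T$, each with probability $1/\sqrt{\ell T}$. Draw a threshold $z$ uniformly from $(0,N^5/\sqrt\ell)$ along with it.
\IF{a tuple was drawn, $q\ell\le kW_j$ and $X_k\ne\emptyset$}
\STATE Run an audit (Algorithm~\ref{alg2}). If it raises an alarm at a pair $y$, increase $m(y)$ by one.
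\ELSE
\STATE\label{l:play} Play an action attaining the maximum in \eqref{eq:plan} for $s_t$. Record the \emph{excess} $e_t:=\big(\rhot+\hti(s_t)-\Qt(x_t,[t_0,t),\hti)\big)_+$.
\ENDIF
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Audit of the plan $(\rhot,\hti)$ with parameters $(k,q,\ell,n)$ and threshold $z$}\label{alg2}
\begin{algorithmic}[1]
\STATE Set the subsidy $\beta:=32DN^2\sqrt\ell/n$, so that $\beta\le 8D$.
\FOR{slot $1,\dots,q$}
\STATE Draw a target $y=(s,a)$ uniformly from $X_k$.
\STATE Run a fresh explorer with horizon $\ell$ on the rewards $(r_t+\beta\ind\{x_t=y\})/(1+\beta)$. Stop after $n$ visits to $y$ or after $\ell$ steps. Let $I$ be the steps of the slot and $B$ its visits to $y$.
\STATE If $|B|=n$ and \eqref{eq:filter} and \eqref{eq:alarm} hold, raise an alarm at $y$ and end the audit.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A pair whose data make it look too good gets visited, and the minimum over batches corrects the error. A pair that looks too bad may never be visited. Such pairs are found by \emph{audits} (Algorithm~\ref{alg2}). An audit pays a subsidy for visits to a random target $y=(s,a)$, and raises an alarm if the new samples contradict the plan:
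\begin{align}
 \sum_{t\in I}(\rhot-r_t)&\le N^3\sqrt\ell,\label{eq:filter}\\
 \min\{1,Kn/\ell\}\,\big(\Ql_B(\hti)-\rhot-\hti(s)\big)&\ge z+\frac1{N\sqrt\ell}.\label{eq:alarm}
\end{align}
Condition \eqref{eq:filter} guards against alarms caused by $\hti$ having been fitted to the noise in the old data. An audit ends at its first alarm, so a simultaneous change of many pairs is counted only once in it. Alarms shorten the window $k(x)W_j$ of the pair concerned. By construction,
\begin{equation}\label{eq:levels}
 \sum_x\frac1{k(x)}\le\sum_x\hat w(x)\le2,\qquad k(x)\le\frac2{\hat w(x)}\le2K,\qquad |X_k|\le2k.
\end{equation}
There are $\mathcal O(\lambda^4)$ tuples in line~\ref{l:draw}, all with $\ell\ge N^4$, so their probabilities sum to at most one.

Audits rely on the following result. We write $\rho_t$ for the optimal average reward of $M_t$.

\begin{theorem}[\citealp{weiluo}, Theorem 28 of the arXiv version]\label{thm:wl}
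Let $D_{\max}$ be the largest diameter of $M_1,\dots,M_\ell$. Given a number $\bar D\in[D_{\max},2D_{\max}]$, but not the variation, the algorithm MASTER-UCRL satisfies with probability $1-\delta'$
\[
 \sum_{t=1}^\ell(\rho_t-r_t)=\tO\Big(D_{\max}S\sqrt{A\ell}+D_{\max}(S^2A)^{1/3}(V^r_\ell+V^p_\ell)^{1/3}\ell^{2/3}\Big),
\]
where $\tO$ hides factors polylogarithmic in the parameters and in $1/\delta'$.
\end{theorem}

The \emph{explorer} in Algorithm~\ref{alg2} is MASTER-UCRL with $\bar D=6D$ and $\delta'=e^{-c\lambda}$ for a large absolute constant $c$. It is run on the state space extended by an artificial bit that flips independently with probability $1/(3D)$ at each step. The bit only serves to meet the condition on $\bar D$.

\section{MAIN RESULT}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, with probability at least $1-\delta$, the regret of Audited UCRL satisfies
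\[
 R_T\le c\,\iota^2\,(DC)^{1/3}\,T^{2/3}+c\,(\iota DSA)^{10}\sqrt{(1+V)T}.
\]
\end{theorem}

The first term dominates once $T/V$ and $TV^2$ exceed a fixed polynomial in $\iota DSA$. It cannot be improved by more than logarithmic factors, even for a learner who knows where the changes occur.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c$ with the following property. Let $S\ge2$, $A\ge3$, $D\ge12\lceil\log_2S\rceil$, let $\sG$ be any set of $k_0\ge1$ pairs, and let $c\sqrt{Dk_0/T}\le\bar V\le T/(Dk_0)$. For every learner there is a sequence of MDPs of diameter at most $D$ in which only pairs of $\sG$ change, $V\le\bar V$, and
\[
 \bE[R_T]\ge c^{-1}(Dk_0\bar V)^{1/3}\,T^{2/3}.
\]
\end{theorem}

These MDPs have $C\le k_0\bar V$. Moreover, for every weighting $w$ there is a $k_0$ such that the $k_0$ heaviest pairs all have weight at least $1/(k_0(1+\ln K))$, since otherwise the weights would sum to less than one. Taking these pairs as $\sG$ gives $C(w)\le(1+\ln K)k_0\bar V$. So the rate $(D\,C(w))^{1/3}T^{2/3}$ is optimal up to logarithms for each $w$ separately.

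\section{ANALYSIS}
We begin with notation and three tools. The symbols $\lesssim$ and $c$ stand for absolute constants that do not depend on $c_0$. Hence we may assume $c\lambda^c\le\iota$ for each of them. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $e^{-c\lambda}$ for a large constant $c$. We use only polynomially many such events in $K$ and $T$, so all hold together with probability $1-\delta$. An audit running at step $T$ is allowed to finish in the analysis.

A step is \emph{free} if line~\ref{l:draw} is executed at it, and \emph{regular} if it is played in line~\ref{l:play}. For a free step $t$ with plan $(\rhot,\hti)$, the \emph{lack of optimism} is $u_t:=(\rho_t-\rhot)_+$.

For an interval $I$, let $V_x(I)$ and $V(I)$ be the sums of $\Delta_t(x)$ and of $\max_x\Delta_t(x)$ over all $t$ with $t,t+1\in I$. Let $\spn(h):=\max h-\min h$ and $Q_t(x,h):=\bar r_t(x)+p_t(x)h$. Let $\bV_t(x,h)$ be the variance of $h$ under $p_t(x)$.

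Each $M_t$ has a bias function $h_t:\sS\to[0,D]$ with $\rho_t+h_t(s)=\max_aQ_t((s,a),h_t)$ \citep{puterman,regal}. Let $\mu_t$ be a stationary state-action distribution in $M_t$ of a policy attaining these maxima. For $t,t'\in I$ and $\spn(h)\le2D$,
\begin{equation}\label{eq:pert}
 |Q_t(x,h)-Q_{t'}(x,h)|\le V_x(I),\qquad|\rho_t-\rho_{t'}|\le\max_xV_x(I).
\end{equation}
The second bound follows from the first by averaging $Q_{t'}(x,h_t)-h_t(s)$ under $\mu_{t'}$, and by symmetry.

\begin{lemma}[Freedman's inequality, \citealp{freedman}]\label{lem:freedman}
Let $Y_1,Y_2,\dots$ be martingale differences with $|Y_i|\le R$, and let $0<\theta\le1/R$. With probability $1-\delta'$, for all $n$,
\[
 \sum_{i\le n}Y_i\le\theta\sum_{i\le n}\bE[Y_i^2\mid\text{past}]+\frac{\ln(1/\delta')}\theta.
\]
\end{lemma}
In particular, for adapted variables in $[0,R]$, their sum and the sum of their conditional means are w.h.p.\ each at most twice the other plus $cR\lambda$. Also, by telescoping, w.h.p.\ for all $t$ and all intervals $I$,
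\begin{equation}\label{eq:azuma}
 \Big|\sum_{i\in I}\big(Q_i(x_i,h_t)-h_t(s_i)-r_i\big)\Big|\le cD\sqrt{\lambda|I|}\le\tfrac12N\sqrt{|I|}.
\end{equation}

\begin{lemma}\label{lem:var}
Let $J$ be a set of steps and $g_t:\sS\to[0,3D]$, where $\ind\{t\in J\}$ and $g_t$ are determined before the outcome of step $t$. The following holds w.h.p. Suppose that $J$ consists of at most $E$ intervals, on each of which $g_t$ does not depend on $t$. Suppose further that numbers $\phi_t\ge0$ satisfy $g_t(s_t)-p_t(x_t)g_t\le\phi_t$ on all of $J$, or $p_t(x_t)g_t-g_t(s_t)\le\phi_t$ on all of $J$. Then
\[
 \sum_{t\in J}\bV_t(x_t,g_t)\lesssim D\sum_{t\in J}\phi_t+D^2(E+\lambda).
\]
\end{lemma}
\begin{proof}
Passing to $3D-g_t$ reduces the second case to the first. With $p=p_t(x_t)$,
\[
 \bV_t(x_t,g_t)=\big[p(g_t^2)-g_t(s_{t+1})^2\big]+\big[g_t(s_{t+1})^2-g_t(s_t)^2\big]+\big[g_t(s_t)^2-(pg_t)^2\big].
\]
The last bracket is at most $6D\phi_t$, and the middle ones sum to at most $9D^2E$. The first is a martingale difference bounded by $9D^2$, with variance at most $36D^2\bV_t(x_t,g_t)$. Apply Lemma~\ref{lem:freedman} with $\theta=1/(72D^2)$ and rearrange.
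\end{proof}

\begin{lemma}\label{lem:explorer}
Run the explorer with horizon $\ell\le T$ on any sequence of MDPs of diameter at most $D$. Then w.h.p.\ every initial part $I$ of the run satisfies
\[
 \sum_{t\in I}(\rho_t-r_t)\le N\sqrt\ell+NV(I)^{1/3}\ell^{2/3}.
\]
\end{lemma}
\begin{proof}
The artificial bit does not change the variation, and it makes every diameter at least $3D$. To reach a given extended state, wait for the right bit and then travel. This takes at most $4D$ steps in expectation, and with probability at least $2/3$ the bit does not flip during the travel. So every diameter is at most $6D$, and Theorem~\ref{thm:wl} applies.

Fix $I$ and freeze the MDP after its last step. This does not affect the run on $I$. By Theorem~\ref{thm:wl}, the sum over all $\ell$ steps is at most half the claimed bound. By \eqref{eq:azuma} for the frozen MDP, the steps after $I$ contribute at least $-\frac12N\sqrt\ell$. A union bound over $I$ finishes the proof.
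\end{proof}

\subsection{CONFIDENCE BOUNDS AND OPTIMISM}
This subsection and the next use only $\Lambda\ge\iota$. Let $H_{t,s'}(s)\le D$ be the least expected time to reach $s'$ from $s$ in $M_t$. Let $\sF$ consist of the indicator functions of states and all functions $h_t$ and $2D-2H_{t,s'}$. This family is deterministic.

\begin{lemma}\label{lem:conf}
There is an absolute constant $c_1$ such that w.h.p.\ the following holds for every batch $B$ of a pair $x$ in an interval $I$, all $t\in I$, $f\in\sF$ and $h\in[0,2D]^{\sS}$. With $n=|B|$ and
\[
 \omega:=V_x(I)+\frac{\bV_t(x,h-f)}{\Lambda D},\qquad
 \omega':=\sqrt{\frac{\iota(1+\bV_t(x,f))}n}+\frac{\Lambda DS\iota}n,
\]
both $\Qu_B(h)-Q_t(x,h)$ and $Q_t(x,h)-\Ql_B(h)$ lie in $[-c_1\omega,\ c_1(\omega+\omega')]$.
\end{lemma}
\begin{proof}
Let $r_B$ and $p_B$ be the averages of the true parameters of $x$ over the steps in $B$. Write $\sigma$ and $\hat\sigma$ for standard deviations under $p_B$ and $\hat p$, and put $\gamma:=c\lambda/n$. The conditional variances of $f$ at the $n$ visits sum to at most $n\sigma(f)^2$. Apply Lemma~\ref{lem:freedman} with a union bound over $x$, the start of the batch, $n$, $f$, and a geometric grid of $\theta$. This gives w.h.p.
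\begin{equation}\label{eq:bern}
 |\hat r-r_B|\le\sqrt\gamma,\qquad|(\hat p-p_B)f|\le\sigma(f)\sqrt\gamma+\spn(f)\gamma\quad\text{for all }f\in\sF.
\end{equation}
The rest of the proof is deterministic. For indicators, \eqref{eq:bern} implies $\hat p\le2p_B+2\gamma$ and $p_B\le2\hat p+3\gamma$ in each coordinate. Together with Cauchy--Schwarz, this shows for every $g$ with $\spn(g)\le4D$ that
\[
 |(\hat p-p_B)g|\lesssim\sigma(g)\sqrt{S\gamma}+DS\gamma,\qquad
 \hat\sigma(g)\lesssim\sigma(g)+D\sqrt{S\gamma},\qquad
 \sigma(g)\lesssim\hat\sigma(g)+D\sqrt{S\gamma}.
\]
Now let $g:=h-f$. Using $\sigma(f)\le\sigma(h)+\sigma(g)$ and $\sigma(g)\sqrt{S\gamma}\le\sigma(g)^2/(\Lambda D)+\Lambda DS\gamma$, we get
\begin{equation}\label{eq:dev}
 |(\hat p-p_B)h|\lesssim\hat\sigma(h)\sqrt\gamma+\frac{\sigma(g)^2}{\Lambda D}+\Lambda DS\gamma.
\end{equation}
Next,
\begin{equation}\label{eq:ball}
 \hat\sigma(h)\sqrt{\iota/n}-\frac{D\iota}{2n}\le\max_{p\in\mathcal P_B}(p-\hat p)h\le\hat\sigma(h)\sqrt{\iota/n},
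\end{equation}
and the same holds for $-h$. The upper bound is Cauchy--Schwarz. For the lower bound take $p=\hat p\cdot(1+\theta(h-\hat ph))$ with $\theta=\min\{\sqrt{\iota/n}/\hat\sigma(h),\,1/(2D)\}$.

Replacing $(r_B,p_B)$ by $(\bar r_t(x),p_t(x))$ changes $r_B+p_Bh$ by at most $V_x(I)$, and the variances of $f$ and $g$ by at most $16DV_x(I)$. In particular $\sigma(g)^2/(\Lambda D)\lesssim\omega$. Since $\iota\ge c\lambda$, the bonus in $\Qu_B$ and $\Ql_B$ together with \eqref{eq:ball} covers the reward error and the other two terms of \eqref{eq:dev}. This proves that both differences are at least $-c\omega$.

Their sum is $\Qu_B(h)-\Ql_B(h)\le2\hat\sigma(h)\sqrt{\iota/n}+2\omega'$, and
\[
 \hat\sigma(h)\lesssim\sqrt{\bV_t(x,f)}+\sqrt{DV_x(I)}+\sigma(g)+D\sqrt{S\gamma}.
\]
By the inequality of arithmetic and geometric means, the sum is therefore $\lesssim\omega+\omega'$. This proves the upper bounds.
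\end{proof}

Lemmas~\ref{lem:explorer} and~\ref{lem:conf} and \eqref{eq:azuma} also hold conditionally on the history at the start of a slot, for the samples taken from then on.

\begin{lemma}\label{lem:optimism}
On the event of Lemma~\ref{lem:conf}, we have $u_t\le c_1\max_xV_x([\tau(x),t])$ at every free step, and there are at most $c_1V$ full resets.
\end{lemma}
\begin{proof}
Let $\sT h$ be the right-hand side of \eqref{eq:plan} evaluated at $h$. The map $\sT$ is monotone, commutes with adding constants, and satisfies $\min h\le\sT h\le1+\max h$. Hence
\begin{equation}\label{eq:compare}
 (\sT h-h)(s)\ge(\sT f-f)(s)\qquad\text{whenever $s$ minimizes $h-f$.}
\end{equation}
Let $v:=\max_xV_x([\tau(x),t])$. Lemma~\ref{lem:conf} with $h=f$ gives $\sT f(s)\ge\max_aQ_t((s,a),f)-c_1v$ for $f\in\sF$. Now \eqref{eq:compare} with $h=\hti$ and $f=h_t$ yields $\rhot\ge\rho_t-c_1v$.

We claim that a plan exists at step $t=t_0$ if $c_1v<1$. Fix $s'$ and let $f:=2D-2H_{t,s'}$. In each $s\ne s'$ some action has $p_t(s,a)f=f(s)+2$, so $(\sT f-f)(s)>1$. If $h$ satisfies $\sT h\le h+1$, then by \eqref{eq:compare} the minimum of $h-f$ is at $s'$. Thus $h(s')\le\min h+2D$. As $s'$ was arbitrary, $\spn(h)\le2D$.

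For $0<\gamma<1$ the contraction $\gamma\sT$ has a fixed point $h^\gamma$ with values in $[0,\gamma/(1-\gamma)]$. It satisfies $\sT h^\gamma-h^\gamma=(1-\gamma)h^\gamma/\gamma\in[0,1]^{\sS}$. So $\spn(h^\gamma)\le2D$, and $\spn(\sT h^\gamma-h^\gamma)\to0$ as $\gamma\to1$. Any limit point of $h^\gamma-\min h^\gamma$ gives a plan.

Hence each full reset requires variation at least $1/c_1$ since the previous one, or since step~1.
\end{proof}

\subsection{REGRET OUTSIDE THE AUDITS}
Fix a deterministic weighting $w$ and an integer $W\ge1$. They are used only in the analysis. Put
\[
 d(x):=\lceil W/w(x)\rceil,\qquad b_t:=\max_xV_x\big([t-d(x),t+d(x)]\big).
\]
If $\Delta_i(x)$ enters $b_t$, then $w(x)\le\min\{1,2W/|t-i|\}$. Therefore
\begin{equation}\label{eq:b}
 \sum_{t\le T}b_t\le\sum_i\max_x\frac{\Delta_i(x)}{w(x)}\sum_{t\le T}\min\Big\{1,\frac{2W}{|t-i|}\Big\}\lesssim\lambda WC(w).
\end{equation}
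Let $Z$ be $K+T/W$ plus the number of resets of pairs, where a full reset counts $K$ times. Let $U$ be the sum of $u_t$ over the free steps and $n_\aud$ the number of audits. Let $R_\aud$ be the sum of $\rho_t-r_t$ over the steps $t\le T$ spent in audits.

\begin{lemma}\label{lem:regular}
W.h.p.,
\[
 R_T-R_\aud\lesssim U+Dn_\aud+\iota WC(w)+\iota\sqrt{DTZ}+\iota^2\Lambda DSZ+\iota D\sqrt T.
\]
\end{lemma}
\begin{proof}
Split time into blocks of length $W$, and let $f_t$ be the bias function of the first MDP in the block of $t$. By \eqref{eq:pert},
\begin{equation}\label{eq:super}
 Q_t((s,a),f_t)-f_t(s)\le\rho_t+2b_t\qquad\text{for all }(s,a).
\end{equation}
Telescoping within blocks gives
\begin{equation}\label{eq:bench}
 v^*_T(s_1)\le\sum_{t\le T}(\rho_t+2b_t)+DZ.
\end{equation}

\emph{The error of one step.} For each pair $x$, cut time into \emph{segments} at the resets of $x$ and after every $d(x)$ steps. There are at most $Z$ segments in total. At a regular step $t$ with plan $(\rhot,\hti)$, let $n_t$ be the number of earlier visits to $x_t$ in its current segment. Put $g_t:=\hti-f_t+D$ and
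\[
 \eta_t:=\sqrt{\frac{\iota(1+\bV_t(x_t,f_t))}{1+n_t}}+\frac{\Lambda DS\iota}{1+n_t}+b_t+\frac{\bV_t(x_t,g_t)}{\Lambda D}.
\]
We claim that
\begin{equation}\label{eq:step}
 \rhot+\hti(s_t)-Q_t(x_t,\hti)\le e_t+c\eta_t.
\end{equation}
If $n_t=0$, the left-hand side is at most $3D\le\eta_t$. Otherwise split the $n_t$ visits into those before and those within the current episode. The larger part is a batch $B$ with $|B|\ge(1+n_t)/4$, so $\Qu_B(\hti)\le Q_t(x_t,\hti)+c\eta_t$ by Lemma~\ref{lem:conf}. If $B$ is the earlier part, then $\rhot+\hti(s_t)\le\Qu_B(\hti)$ by \eqref{eq:plan}, and \eqref{eq:step} holds even without $e_t$. If it is the later part, then $\rhot+\hti(s_t)\le e_t+\Qu_B(\hti)$ by the definition of $e_t$.

\emph{Excesses and episodes.} In the rest of the proof, unmarked sums run over regular steps, and $Y:=\sum\eta_t$. Call an episode \emph{bad} if $n_t$ is zero or dyadic at one of its steps. There are $\lesssim\lambda Z$ bad episodes. Since $e_t\le3D$, the excesses of any episode sum to at most $4D$.

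In an episode that is not bad, all visits to $x_t$ lie in one segment, and more than half of the $n_t$ visits precede the episode. So \eqref{eq:step} holds without $e_t$. Also $\Qt(x_t,[t_0,t),\hti)\ge Q_t(x_t,\hti)-c_1\eta_t$ by Lemma~\ref{lem:conf}. Hence $e_t\lesssim\eta_t$ in such episodes. If $E$ is the number of episodes, we obtain
\begin{equation}\label{eq:episodes}
 \sum e_t\lesssim Y+\lambda DZ,\qquad DE\le DZ+Dn_\aud+\sum e_t.
\end{equation}

\emph{Variances.} By \eqref{eq:super} and \eqref{eq:step},
\[
 p_t(x_t)f_t-f_t(s_t)\le1+2b_t,\qquad g_t(s_t)-p_t(x_t)g_t\le u_t+e_t+c\eta_t.
\]
Apply Lemma~\ref{lem:var} to $f_t$ on all steps and to $g_t$ on the regular steps. With \eqref{eq:episodes} this gives
\[
 \sum\bV_t(x_t,f_t)\lesssim DT+D\sum_{t\le T}b_t+\lambda D^2Z,\qquad
 \sum\bV_t(x_t,g_t)\lesssim D\,(U+Y+\lambda DZ+Dn_\aud).
\]
Since $\sum1/(1+n_t)\lesssim\lambda Z$, Cauchy--Schwarz yields
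\[
 Y\lesssim\iota\sqrt{DTZ}+\iota^2\Lambda DSZ+\sum_{t\le T}b_t+\frac{U+Y+Dn_\aud}\Lambda.
\]
As $\Lambda\ge\iota$, the term $Y/\Lambda$ can be absorbed on the left.

Finally, sum \eqref{eq:step}, telescope $\hti$ within episodes, and apply Lemma~\ref{lem:freedman}:
\[
 \sum(\rho_t-r_t)\le U+\sum e_t+cY+2DE+cD\sqrt{\lambda T}.
\]
Combining this with \eqref{eq:b}, \eqref{eq:bench} and \eqref{eq:episodes} proves the lemma.
\end{proof}

\subsection{ALARMS REQUIRE VARIATION}
Since $R_T\le T$, Theorem~\ref{thm:main} is trivial unless $T\ge N^{20}(1+V)$. We assume this for the rest of its proof. Mixing a nearly optimal weighting with the uniform one, we fix $w$ with $w\ge1/(2K)$ and $C(w)\le4C$.

Let $j^*$ be the least $j$ with $\eps_j^3T>\iota DC$. Write $\alpha,\eps,W$ for $\alpha_{j^*},\eps_{j^*},W_{j^*}$, and use these $w$ and $W$ in the definition of $b_t$. With $\Gamma:=N^5\sqrt T$,
\begin{equation}\label{eq:par}
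 \eps\le\frac{N^6}{\sqrt T}+2\Big(\frac{\iota DC}T\Big)^{1/3}\le1,\qquad\alpha\Gamma=\eps T,\qquad
 \iota WC\le2\eps T,\qquad2KW_j\le\frac T{N^{10}}\ \text{ for all }j.
\end{equation}
Note that in line~\ref{l:draw}, each tuple together with its threshold $z$ has density $1/\Gamma$ on the range of $z$.

\begin{lemma}\label{lem:valid}
W.h.p., whenever an audit that starts at step $t$ of phase $j$ raises an alarm at $y$, its parameters satisfy
\[
 z\le c\,V_y\big([t-kW_j,t+kW_j]\big)+K^{-2}\,V\big([t-2KW_j,t+2KW_j]\big).
\]
\end{lemma}
\begin{proof}
Write $v_y$ and $v$ for the two variations. The second interval contains the audit and all data used by the plan. The first contains the audit and the data of $y$. Let $I$ be the slot of the alarm, $g:=\hti-h_t+D$, and $G:=\sum_{i\in I}\bV_i(x_i,g)$. By \eqref{eq:plan} and Lemma~\ref{lem:conf}, for $i\in I$,
\begin{equation}\label{eq:val}
 Q_i(x_i,\hti)-\hti(s_i)\le\rhot+c_1v+\frac{c_1\bV_i(x_i,g)}{\Lambda D},
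\end{equation}
and $v$ can be replaced by $v_y$ when $x_i=y$. Hence $p_i(x_i)g-g(s_i)\le\phi_i$ for
\[
 \phi_i:=\rhot+(c_1+1)v-\big(Q_i(x_i,h_t)-h_t(s_i)\big)+\frac{c_1\bV_i(x_i,g)}{\Lambda D}.
\]
We have $\phi_i\ge0$, because $Q_i(x_i,h_t)-h_t(s_i)\le\rho_t+v\le\rhot+(c_1+1)v$ by \eqref{eq:pert} and Lemma~\ref{lem:optimism}. By \eqref{eq:filter} and \eqref{eq:azuma}, $\sum_{i\in I}\phi_i\lesssim N^3\sqrt\ell+\ell v+G/(\Lambda D)$. Lemma~\ref{lem:var}, with a union bound over the first step of the slot, now gives
\[
 G\lesssim D\,(N^3\sqrt\ell+\ell v).
\]
For each of the $n$ visits $i$ to $y=(s,a)$, Lemma~\ref{lem:conf} and \eqref{eq:val} show that $\Ql_B(\hti)-\rhot-\hti(s)\le2c_1(v_y+\bV_i(y,g)/(\Lambda D))$. Average over these visits. The left-hand side of \eqref{eq:alarm} is then at most
\[
 2c_1v_y+\frac{2c_1KG}{\ell\Lambda D}\le2c_1v_y+\frac{cK}{N^5}\Big(\frac{N^3}{\sqrt\ell}+v\Big)\le2c_1v_y+\frac1{N\sqrt\ell}+\frac v{K^2}.\qedhere
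\]
\end{proof}

\begin{lemma}\label{lem:phases}
W.h.p., phase $j^*$ is never completed.
\end{lemma}
\begin{proof}
Suppose it is completed. We bound from both sides the sum $\Phi$ of $1/(kw(y))$ over its alarms, where $y$ is the pair of the alarm and $k=k(y)$ at that time.

At the $i$-th alarm at $y$, \eqref{eq:levels} and $\alpha\ge K$ give $1/k\ge i/(2\alpha)$. With the final counts $m(y)$, which sum to $\alpha$, Cauchy--Schwarz yields
\[
 \Phi\ge\sum_y\frac{m(y)^2}{4\alpha w(y)}\ge\frac\alpha4.
\]
For the upper bound define the deterministic numbers
\[
 \zeta_{t,k}:=c\sum_{i=t-kW}^{t+kW-1}\max_x\frac{\Delta_i(x)}{w(x)}+\frac2KV\big([t-2KW,t+2KW]\big).
\]
They satisfy $\sum_t\zeta_{t,k}\lesssim kWC$. By Lemma~\ref{lem:valid} and $w\ge1/(2K)$, an alarm at $y$ implies $z/w(y)\le\zeta_{t,k}$. So its contribution to $\Phi$ is at most
\[
 \Phi_t:=k^{-1}\min\{2K,\zeta_{t,k}/z\}\,\ind\{z\le\zeta_{t,k}\}.
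\]
Imagine the draw of line~\ref{l:draw} made at every $t\le T$, whether it is used or not, with $\Phi_t:=0$ if no tuple is drawn. The $\Phi_t$ are then independent and lie in $[0,2K]$. Integrating over $z$, each tuple contributes at most $(1+\ln2K)\zeta_{t,k}/(k\Gamma)$ to $\bE[\Phi_t]$. Hence w.h.p.\ $\Phi\lesssim\lambda^5WC/\Gamma+K\lambda$.

Since $\alpha\ge\iota K$, the two bounds give $\eps T=\alpha\Gamma\lesssim\lambda^5WC\lesssim\lambda^5DC/\eps^2$. This contradicts $\eps^3T>\iota DC$.
\end{proof}

\subsection{LACK OF OPTIMISM CAUSES ALARMS}
First we show that the subsidy makes the explorer visit its target about as often as an optimal policy would.

\begin{lemma}\label{lem:slot}
Suppose an audit starts at step $t$ with $\rhot\le\rho_t$, $\ell\ge N^6$ and $V([t,t+q\ell])\le N^2/\sqrt\ell$. Let $y$ satisfy $n<\max\{8N^2\sqrt\ell,\ \mu_t(y)\ell/2\}$. Then, given the history at its start, a slot with target $y$ w.h.p.\ reaches $n$ visits and satisfies \eqref{eq:filter}.
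\end{lemma}
\begin{proof}
Put $L:=N^2\sqrt\ell$, so that $\beta n=32DL$ and $1+\beta\le9D$. Let $\rho'\ge\rho_t$ be the optimal average reward of $M_t$ after adding $\beta$ to the reward of $y$. The MDPs given to the explorer have no larger variation than the true ones. So the bound of Lemma~\ref{lem:explorer} is at most $(N+N^{5/3})\sqrt\ell\le L$. Undoing the normalization and using \eqref{eq:pert}, we get
\[
 \sum_{i\in I}(\rho'-r_i)\le\beta n+2(1+\beta)L\le50DL.
\]
This implies \eqref{eq:filter}.

Suppose there are fewer than $n$ visits. Then $|I|=\ell$, and $\sum_{i\in I}r_i\le\ell\rho_t+2L$ by \eqref{eq:pert} and \eqref{eq:azuma}. Hence $\ell(\rho'-\rho_t)\le52DL$.

If $n<\mu_t(y)\ell/2$, this contradicts $\ell(\rho'-\rho_t)\ge\ell\beta\mu_t(y)>64DL$. If $n<8L$, then $\beta>4D$. Some policy visits $y$ with frequency at least $1/(D+1)$, so $\rho'>2$. This gives $\ell<52DL<N^3\sqrt\ell$, contradicting $\ell\ge N^6$.
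\end{proof}

For a free step $t$, let $P_t(y)$ be the probability, given the history before the draw, that an audit starts at $t$ and raises an alarm at $y$. Let $P_t:=\sum_yP_t(y)$. Further define
\[
 v_{t,\ell}:=V\big([t,t+2K\min\{\ell,W\}]\big),\qquad
 \psi_t:=\sum_{\ell\le T\text{ dyadic}}\Big(\frac1K+\frac{N^6}{\sqrt\ell}\Big)v_{t,\ell}.
\]
We have $\sum_tv_{t,\ell}\le2K\min\{\ell,W\}V$, and $WV\le T$ by \eqref{eq:par}. Therefore
\begin{equation}\label{eq:psi}
 \sum_t\psi_t\lesssim\lambda WV+N^7V\sqrt W\lesssim\eps T+N^7\sqrt{VT}.
\end{equation}
The next lemma is the central step of the analysis.

\begin{lemma}\label{lem:power}
At every free step $t$ of a phase $j\le j^*$,
\[
 u_t\lesssim\Gamma\sum_y\big(1+k(y)w(y)\big)P_t(y)+\iota\eps+N^7\eps^2+b_t+\psi_t.
\]
\end{lemma}
\begin{proof}
Assume $u_t>0$ and write $\mu:=\mu_t$. For $y=(s,a)$ let $\xi(y):=Q_t(y,\hti)-\rhot-\hti(s)$, which is at most $3D$. Since $\mu$ is stationary,
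\[
 u_t=\sum_y\mu(y)\xi(y)\le\sum_y\mu(y)\xi(y)_+=:u^+.
\]
Stationarity also gives $\sum_y\mu(y)\bV_t(y,g)=\sum_y\mu(y)\big(g(s)^2-(p_t(y)g)^2\big)$ for every $g$. We apply this to $h_t$ and to $g:=\hti-h_t-2D$, which has values in $[-3D,0]$. On the support of $\mu$ we have $|p_t(y)h_t-h_t(s)|\le1$ and $p_t(y)g-g(s)=\xi(y)-u_t\le\xi(y)$. Hence
\begin{equation}\label{eq:statvar}
 \sum_y\mu(y)\bV_t(y,h_t)\le2D,\qquad\sum_y\mu(y)\bV_t(y,\hti-h_t)\le6Du^+.
\end{equation}
Let $\nu(y):=\big(\mu(y)(1+\bV_t(y,h_t))+1/K\big)^{1/2}$, so that $\sum_y\nu(y)^2\le4D$.

\emph{An audit for each pair.} Fix $y$ with $\mu(y)\xi(y)>0$, and drop the argument $y$ where no confusion arises. Let $k:=k(y)$ and $\kappa:=\min\{k,1/w(y)\}$. Let $q,\ell,n$ be the least dyadic numbers with
\[
 q\ge\mu\kappa,\qquad\mu\xi\ge\frac{\iota\nu}{\sqrt\ell}+\frac{N^7}\ell,\qquad n\ge\max\{4N^2\sqrt\ell,\ \mu\ell/4\}.
\]
Then $q\le\min\{k,1+2\mu\kappa\}$. Since $\mu\xi\le3D$, we have $\ell\ge N^6$. By minimality,
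\begin{equation}\label{eq:min}
 \mu\xi\le\frac{2\iota\nu}{\sqrt\ell}+\frac{2N^7}\ell,\qquad n<\max\{8N^2\sqrt\ell,\ \mu\ell/2\}\le\ell.
\end{equation}
We assign each such $y$ to the first of the following cases that applies, and bound the contribution of each case to $u^+$.

\emph{Case 1: $q\ell>\kappa W$.} Then $1/\ell\le(1/\kappa+2\mu)/W$. By \eqref{eq:levels}, $\sum_y(1/\kappa+2\mu)\le5$. By \eqref{eq:min} and Cauchy--Schwarz, these pairs contribute $\lesssim\iota\sqrt{D/W}+N^7/W\le\iota\eps+N^7\eps^2$.

In the remaining cases $\ell\le q\ell\le2K\min\{\ell,W\}\le T$ and $q\ell\le d(y)$.

\emph{Case 2: $v_{t,\ell}>N^2/\sqrt\ell$.} Then \eqref{eq:min} gives $\mu\xi\le2(\iota\nu/N^2+N^5/\sqrt\ell)\,v_{t,\ell}$. As $\sum_y\nu\le2\sqrt{KD}$, these pairs contribute $\lesssim\psi_t$.

\emph{Case 3: $\xi\le4c_1\big(b_t+\bV_t(y,\hti-h_t)/(\Lambda D)\big)$.} By \eqref{eq:statvar}, these pairs contribute at most $4c_1b_t+u^+/2$.

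\emph{Case 4: all other pairs.} Here $q\ell\le kW\le kW_j$, so drawing $(k,q,\ell,n)$ starts an audit. Lemma~\ref{lem:slot} applies to each of its slots with target $y$. For the batch $B$ of such a slot, use Lemma~\ref{lem:conf} with $h=\hti$, $f=h_t$ and the interval $[t,t+q\ell]$. As Case~3 does not apply, $c_1\omega\le\xi/4$. Since $n\ge\mu\ell/4$ and $\Lambda DS\iota\le N^6$,
\[
 c_1\omega'\le c_1\Big(\frac{2\sqrt\iota\,\nu}{\mu\sqrt\ell}+\frac{4N^6}{\mu\ell}\Big)\le c_1\Big(\frac2{\sqrt\iota}+\frac4N\Big)\xi\le\frac\xi4.
\]
So the left-hand side of \eqref{eq:alarm} is at least $2\theta$, where $\theta:=\min\{1,K\mu\}\,\xi/16$. Moreover,
\[
 \frac1{N\sqrt\ell}\le\frac{\mu\xi}{16}\le\theta\le\frac{K\mu\xi}{16}\le\frac{N^5}{\sqrt\ell}.
\]
The first inequality uses $\nu^2\ge1/K$, and the last uses \eqref{eq:min} and $\ell\ge N^6$. Thus every $z\in(0,\theta)$ is a possible threshold. For such $z$, a slot with target $y$ raises an alarm with conditional probability at least $1/2$.

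Given the tuple and such a $z$, let $\pi(z)$ be the probability of any alarm and $\pi_y(z)$ that of an alarm at $y$. Each of the $q$ slots is reached with probability at least $1-\pi(z)$. It then has target $y$ with probability at least $1/(2k)$, by \eqref{eq:levels}. Therefore $\pi_y(z)\ge(1-\pi(z))\,q/(4k)$, that is,
\[
 1\le\pi(z)+\frac{4k}q\,\pi_y(z).
\]
Integrating over $z\in(0,\theta)$ with density $1/\Gamma$ gives $\theta\le\Gamma\big(P_t+(4k/q)P_t(y)\big)$. Now $\mu\xi=16\,\theta\max\{\mu,1/K\}$. Also $\max\{\mu,1/K\}/q\le2/\kappa$ and $k/\kappa\le1+kw(y)$. Hence
\[
 \mu\xi\le16\,\Gamma\big((\mu+1/K)P_t+8(1+kw(y))P_t(y)\big).
\]
As $\sum_y(\mu(y)+1/K)=2$, these pairs contribute $\lesssim\Gamma\sum_y(1+k(y)w(y))P_t(y)$.

Adding the four cases and moving $u^+/2$ to the left proves the lemma.
\end{proof}

\subsection{PROOF OF THEOREM \ref{thm:main}}
By Lemma~\ref{lem:phases}, only phases $j\le j^*$ occur. We bound the quantities in Lemma~\ref{lem:regular} in turn.

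\emph{Lack of optimism.} At the $i$-th alarm at $y$ in phase $j$ we have $k(y)\le2\alpha_j/i$. So the sum of $1+k(y)w(y)$ over the alarms of that phase is at most
\[
 \alpha_j+\sum_yw(y)\sum_{i\le\alpha_j}\frac{2\alpha_j}i\lesssim\lambda\alpha_j.
\]
Each term $1+k(y)w(y)$ is at most $3K$. Lemma~\ref{lem:freedman}, applied along the free steps, gives w.h.p.
\[
 \sum_{t\text{ free}}\sum_y\big(1+k(y)w(y)\big)P_t(y)\lesssim\lambda\alpha+\lambda K\lesssim\lambda\alpha.
\]
By Lemma~\ref{lem:power}, \eqref{eq:b}, \eqref{eq:par} and \eqref{eq:psi},
\[
 U\lesssim\iota\eps T+N^7\eps^2T+N^7\sqrt{VT}.
\]

\emph{Resets.} A reset of $x$ in line~\ref{l:reset} during phase $j$ ends a period of length at least $W_j/\hat w(x)$, and these periods are disjoint. Since $\hat w(x)$ does not decrease within a phase, \eqref{eq:levels} shows that the phase has at most $2T/W_j\le2\eps_j^2T/D$ such resets. With Lemma~\ref{lem:optimism},
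\[
 Z\lesssim\eps^2T/D+K(1+V).
\]

\emph{Audits.} The sum of $\sqrt\ell$ over all slots is at most the sum of $q\sqrt\ell$ over all draws. The latter has expectation $\lesssim\lambda^4K\sqrt T$ and independent terms of size at most $2K\sqrt T$. So w.h.p.\ $n_\aud\le\sum_{\text{slots}}\sqrt\ell\le N\sqrt T$. By \eqref{eq:par}, every slot has $\ell\le T/N^{10}$, and thus $\sum_{\text{slots}}\ell\le T/N^4$.

A subsidy does not decrease the optimal average reward. By Lemma~\ref{lem:explorer}, a slot $I$, or an initial part of it, therefore contributes to $R_\aud$ at most
\[
 \beta n+9DN\big(\sqrt\ell+V(I)^{1/3}\ell^{2/3}\big)\le N^3\sqrt\ell+N^2V(I)^{1/3}\ell^{2/3}.
\]
The slots are disjoint, so H\"older's inequality gives
\[
 R_\aud\le N^4\sqrt T+N^2V^{1/3}(T/N^4)^{2/3}\le N^4\sqrt T+C^{1/3}T^{2/3}.
\]

Inserting these bounds into Lemma~\ref{lem:regular} yields
\[
 R_T\lesssim\iota\eps T+N^7\eps^2T+N^7\sqrt{(1+V)T}+C^{1/3}T^{2/3}.
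\]
By \eqref{eq:par}, $\iota\eps T\lesssim N^7\sqrt T+\iota^2(DC)^{1/3}T^{2/3}$. Since $\iota DC\le NV\le T$ and $T\ge N^{20}$,
\[
 N^7\eps^2T\lesssim N^{19}+N^7\sqrt{NVT}\le N^9\sqrt T+N^8\sqrt{VT}.
\]
This completes the proof.\qed

\subsection{PROOF OF THEOREM \ref{thm:lower}}
We adapt the construction of \citet{jaksch} and, like \citet{mao}, redraw it in blocks.

\emph{The MDPs.} Let $s^+$ be a state with the fewest pairs of $\sG$. It gives reward $1$. The other states are numbered $0,\dots,S-2$ and give reward $0$. In each of them designate two actions as \emph{moves}, preferring actions outside $\sG$. Let $\sG'$ consist of the pairs of $\sG$ at these states that are not moves. Since $A\ge3$, we have $k':=|\sG'|\ge k_0/6$.

Let $\eta:=3/D\le1/4$ and $\epsilon:=c_2(Dk_0\bar V/T)^{1/3}\le c_2$ for a small absolute constant $c_2$. In $s^+$, every action leads to state $0$ with probability $\eta$ and otherwise stays. Every other pair $x$ leads to $s^+$ with probability $\eta(1+\epsilon\chi_t(x))$. If it does not, the two moves take state $i$ to $2i$ and $2i+1$ modulo $S-1$, and the other actions stay. Here $\chi_t=0$ outside $\sG'$, and $\chi_t=-1$ on $\sG'$ except for at most one \emph{special} pair, where $\chi_t=1$.

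The moves connect any two numbered states within $\lceil\log_2S\rceil\le1/(2\eta)$ steps. An attempt to reach a numbered state thus takes at most $3/(2\eta)$ steps in expectation and succeeds with probability at least $1/2$. Reaching $s^+$ takes at most $1/\eta$ steps in expectation. So the diameter is at most $D$.

Use blocks of length $H:=\lfloor k'/(1024\eta\epsilon^2)\rfloor$. For small $c_2$ we have $H\ge56D$, and the lower bound on $\bar V$ gives $H\le T$. Independently in each complete block, there is no special pair with probability $1/2$, and otherwise it is uniform on $\sG'$. The remaining steps have no special pair. Then $V\le12\epsilon T/H\lesssim c_2^3\bar V$, which is at most $\bar V$ for small $c_2$.

\emph{The regret.} For $h:=\ind_{s^+}/(2\eta)$ we have $Q_t(x,h)-h(s)=(1+\epsilon\chi_t(x))/2$ for all $x=(s,a)$. So the expected total reward of any policy is within $D/6$ of
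\[
 \frac T2+\frac\epsilon2\,\bE\sum_t\chi_t(x_t).
\]
A policy that knows the special pair reaches it in at most $3/\eta$ expected steps, and then plays it for at least $1/(2\eta)$ expected steps. Its best long-run frequency is therefore at least $1/7$, and it can be played at least $H/7-D\ge H/8$ times per block in expectation. Using only moves otherwise, this policy collects an expected $\chi$-sum of at least $H/16$ per block.

Now consider the learner, and condition on the history before a block. Let $n_y$ be its expected number of visits to $y\in\sG'$ when there is no special pair. The Kullback--Leibler divergence from this case to the case that $y$ is special is at most $8\eta\epsilon^2n_y$. By Pinsker's inequality, a special $y$ is visited at most $n_y+2H\epsilon\sqrt{\eta n_y}$ times in expectation. So the learner's expected $\chi$-sum in the block is at most
\[
 -\frac12\sum_yn_y+\frac1{2k'}\sum_y\big(n_y+2H\epsilon\sqrt{\eta n_y}\big)\le H\epsilon\sqrt{\eta H/k'}\le\frac H{32}.
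\]
The complete blocks cover at least $T/2$ steps. Averaged over the construction, the expected regret is thus at least $\epsilon T/128-D/3$. Since $\epsilon T\ge\epsilon H\gtrsim D/c_2$, this is at least $\epsilon T/256$ for small $c_2$. Some realization of the blocks attains this bound.\qed

\section{DISCUSSION AND EXTENSIONS}\label{sec:disc}
The large polynomial in Theorem~\ref{thm:main} comes from the audits. They can be dropped if a weighting $w$ and a positive bound $\bar C\ge C(w)$ are given.

\begin{theorem}\label{thm:known}
Run Algorithm~\ref{alg} without audits, with $\Lambda:=\iota$, and with the window $\lceil W/w(x)\rceil$ in line~\ref{l:reset}, where $W:=\big\lceil(DT^2/\bar C^2)^{1/3}+\sqrt{DST/\bar C}\big\rceil$. With probability at least $1-\delta$,
\[
 R_T=\tO\Big((D\bar C)^{1/3}T^{2/3}+\sqrt{DS\bar CT}+S\sqrt{DA(1+V)T}+D\sqrt T\Big).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:optimism}, $u_t\le c_1b_t$ and $Z\lesssim T/W+K(1+V)$. Lemma~\ref{lem:regular} and \eqref{eq:b} give the stated terms plus $\tO(\bar C+DSK(1+V))$. As $R_T\le T$ and $\min\{T,y\}\le\sqrt{Ty}$, this remainder is covered by the second and third terms.
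\end{proof}

With the uniform weighting and $\bar C=SA(V^r_T+DV^p_T)$, only the total variation has to be known. The leading term is then $(DSA(V^r_T+DV^p_T))^{1/3}T^{2/3}$. Combined with $R_T\le T$, the whole bound is at most that of Theorem~\ref{thm:wl} with $D_{\max}=D$ at every horizon, up to logarithmic factors.

Several questions remain open. We have not optimized the exponent $10$ in Theorem~\ref{thm:main}, and we do not know the true price of an unknown weighting. Both of our algorithms need a bound on the diameter, which the algorithm of \citet{oga} does not. Finally, our results concern regret only. We have not studied the cost of solving \eqref{eq:plan}.

\end{document}
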